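\documentclass{elsart}

\usepackage{amssymb,amsmath}

\newcommand\R{\mathbb R}
\newcommand\diag{\operatorname{diag}}
\newcommand\rank{\operatorname{rank}}
\newcommand\supp{\operatorname{supp}}
\newcommand\spn{\operatorname{span}}
\newcommand\adj{\operatorname{adj}}
\newcommand\pr{\boldsymbol{\pi}_{GM}}
\newcommand\pI{\boldsymbol{\pi}_I}
\newcommand\bs{\mathbf s}
\newcommand\be{\mathbf e}
\newcommand\one{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{The exact number of taxa needed to identify the general Markov
model with invariable sites}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The general Markov plus invariable sites (GM+I) model is known to be
identifiable from four taxa for generic parameters, and from eight for
all positive nonsingular ones. We determine how many taxa are really
needed. Assume that some sites are variable, the root distribution is
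positive, and the Markov matrices are nonsingular. If the matrices are
also positive, then the tree and numerical parameters are always
identifiable, up to label swapping, from four taxa when there are at
least three states, and from five when there are two. With five or
more taxa zero entries may be allowed, provided no internal edge
carries a permutation matrix and four of the pendant matrices have no
entry equal to 1. For generic parameters, three-sequence comparisons
suffice on any tree with at least three taxa, except when there are
only two states and three taxa. None of these numbers can be lowered.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consistent inference under a phylogenetic model is possible only if
the distribution of site patterns determines the parameters that
produced it. For mixture models this is usually proved for
\emph{generic} parameters, that is, outside a proper algebraic variety
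which is often left unspecified. Such a theorem has a practical
weakness. Time reversibility, a common rate matrix and a molecular
clock all confine the parameters to sets of measure zero, and a
generic statement gives no assurance about any of them.

For the general Markov (GM) model without mixing there is no such
difficulty. Under explicit nonsingularity conditions, Steel \cite{S94}
recovered the tree from the distributions of pairs of taxa. Chang
\cite{Chang} recovered the numerical parameters from the distributions
of triples, and showed that pairs are not enough for this.

Less is known once a class of invariable sites is added, giving the
GM+I model (see \cite{JRJ07} for its use in data analysis). Baake
\cite{Baake} showed that pairs may then fail to determine even the
tree. Allman and Rhodes \cite{AR08} proved that on binary trees with
$n\ge4$ taxa the tree and numerical parameters are generically
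identifiable, up to relabeling the states at internal nodes. Their
proof uses 4-sequence comparisons, and recovers the invariable site
parameters as ratios of minors of a flattening.

The strongest result we know of for GM+I that avoids genericity is due
to Allman, Holder and Rhodes \cite{AHR10}. For GM parameters with
positive entries and nonsingular matrices, they showed that the
relative frequencies of parsimony-informative patterns determine the
tree if $n\ge8$, and determine the numerical parameters on a known
tree if $n\ge7$. They also gave a weaker result on numerical
parameters for smaller trees. Invariable sites produce no informative
patterns, so these theorems carry over to GM+I. Work on large mixtures
\cite{RS12,KS25} is generic, and so does not specialize to a mixture
with an invariable class, while the results of \cite{AAR08,CH11} on
rate variation assume a common time-reversible rate matrix.

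\smallskip

In this paper we find the exact number of taxa needed for both kinds
of identifiability of the $\kappa$-state GM+I model. Call a parameter
choice \emph{positive} if some sites are variable, the root
distribution and Markov matrices have positive entries, and the
matrices are nonsingular. For trees with $n\ge3$ taxa, the following
conditions are necessary and sufficient (Corollary
\ref{cor:thresholds}).

\begin{center}
\begin{tabular}{lcc}
\hline
 & $\kappa=2$ & $\kappa\ge3$\\
\hline
generic parameters are identifiable & $n\ge4$ & $n\ge3$\\
all positive parameters are identifiable & $n\ge5$ & $n\ge4$\\
\hline
\end{tabular}
\end{center}

The upper left entry is due to \cite{AR08}; the other three improve on
\cite{AR08,AHR10}. Identifiability is meant up to label swapping, and
the state distribution of invariable sites is of course identified
only if there are such sites. Trees need not be binary, and the
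competing parameters we rule out are arbitrary, singular ones
included.

Our theorems say more than the table. For $n\ge5$, positivity of the
Markov matrices can be replaced by two much weaker conditions: no
internal edge carries a permutation matrix, and at least four pendant
matrices have no entry equal to 1 (Theorem \ref{thm:main}). Here
`four' cannot be replaced by `three'. Under the same conditions a
binary tree topology is identifiable already for $n=4$, for every
$\kappa$. In the generic case, 3-sequence comparisons suffice whenever
the full distribution does (Theorem \ref{thm:triples}), just as in
Chang's theorem for the unmixed model.

\medskip

We start, as \cite{AR08} does, from the observation that invariable
sites add a diagonal array to one whose edge flattenings have low
rank. Instead of examining selected minors, any of which may vanish at
the parameters of interest, we compute exactly how a diagonal array
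changes the rank of a flattening. This reduces the problem to counting
the diagonal matrices in certain linear spaces. Our main new step is
an inequality for this count, with a description of the cases of
equality. For three taxa we use the commutation relations of Strassen
\cite{Strassen}, found in the phylogenetic setting in \cite{AR03}. No
proof depends on machine computation.

\section{The GM+I Model and Its Flattenings}\label{sec:model}

Fix $\kappa\ge2$ and write $[\kappa]=\{1,\dots,\kappa\}$. An
\emph{$n$-taxon tree} $T$, $n\ge3$, has $n$ labeled leaves and no
vertices of valence 2. Two taxa are \emph{neighbors} if they are
adjacent to the same vertex. We root $T$ at an internal vertex.

A parameter choice $\bs=(\delta,\pI,\pr,(M_e))$ consists of the
proportion $\delta\in[0,1]$ of invariable sites, their state
distribution $\pI$, a root distribution $\pr$ for the variable sites,
and a $\kappa\times\kappa$ Markov matrix $M_e$, with rows summing to
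1, on each edge directed away from the root. These choices form a
compact set $S_T$. If $P_{GM}$ is the distribution at the leaves of
the Markov process given by $\pr$ and the $M_e$, then the GM+I
distribution is the $\kappa\times\dots\times\kappa$ array
\begin{equation}\label{eq:model}
P=\phi_T(\bs)=X+\diag(q),\qquad X=(1-\delta)P_{GM},\qquad q=\delta\pI.
\end{equation}
Here $\diag(q)=\sum_iq_i\,\be_i\otimes\dots\otimes\be_i$, where the
$\be_i$ are the standard basis vectors and the number of factors is
set by the context. We call $X$ the \emph{variable part} of $P$. For
$\Sigma\subseteq[\kappa]$, we write $\R^\Sigma$ for the span of the
$\be_i$ with $i\in\Sigma$.

\begin{defn}
A parameter choice is \emph{nondegenerate} if $\delta<1$, all entries
of $\pr$ are positive, every $M_e$ is nonsingular, and no internal
edge carries a permutation matrix. It is \emph{positive} if in
addition all entries of all $M_e$ are positive. A taxon is
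\emph{noisy} if the matrix on its pendant edge has no entry equal to
1, or equivalently has at least two non-zero entries in each row.
\end{defn}

For positive parameters every taxon is noisy.

For nondegenerate parameters, the state at each vertex of a variable
site has a positive distribution. Hence the transition matrix
$M_{u\to v}$ is defined and nonsingular for any two vertices, and the
root can be moved to any internal vertex without changing the pendant
matrices or losing nondegeneracy. By Hadamard's inequality, a Markov
matrix has $|\det M|\le1$, with equality only for permutation
matrices.

Marginalizing $P$ to a set of at least three taxa gives a GM+I
distribution on the induced tree, with the same $q$. This preserves
nondegeneracy, since the new matrices are products of old ones along
paths. It also preserves noisiness, since the rows of a new pendant
matrix are convex combinations of the rows of the old one.

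For a bipartition $\Gamma|\Gamma'$ of the taxa, the \emph{flattening}
$F_{\Gamma|\Gamma'}(X)$ is the matrix of entries of $X$ whose rows are
indexed by patterns on $\Gamma$ and columns by patterns on $\Gamma'$.
If the bipartition is the split of an edge, then conditioning on the
state at one end of that edge shows that
\begin{equation}\label{eq:edge}
\rank F_{\Gamma|\Gamma'}(X)\le\kappa
\end{equation}
for all parameters. The same holds for the splits of any binary
refinement of $T$, since identity matrices can be placed on the new
edges.

Finally, suppose $T$ is the quartet tree $T_{ab|cd}$ or the 4-taxon
star, with nondegenerate parameters. Write $A,B,C,D$ for the pendant
matrices of $a,b,c,d$, and $A_j$ for the $j$th row of $A$, and so on.
Then
\begin{equation}\label{eq:quartet}
X=\sum_{j,k}N_{jk}\,A_j\otimes B_j\otimes C_k\otimes D_k,
\end{equation}
where $N$ is nonnegative and nonsingular. For the star, $N$ is
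diagonal. For $T_{ab|cd}$, it has more than $\kappa$ non-zero entries.

\section{Identifiability at a Parameter Point}\label{sec:id}

Three changes of parameters never affect $P$: moving the root,
permuting the states at an internal vertex (\emph{label swapping}),
and contracting an internal edge that carries a permutation matrix,
after label swapping has made it the identity. Also, $\pI$ plays no
role when $\delta=0$. We ask that there be no other ambiguity.

\begin{defn}\label{def:id}
Let $\bs\in S_T$ be nondegenerate. We say $(T,\bs)$ is
\emph{identifiable} if, for every tree $T'$ on the same taxa and every
$\bs'\in S_{T'}$ with $\phi_{T'}(\bs')=\phi_T(\bs)$,
\begin{enumerate}
\item $q'=q$, so that $\delta'=\delta$, and $\pI'=\pI$ if $\delta>0$;
and
\item after contracting the internal edges of $T'$ that carry
permutation matrices, $T'=T$, and the GM parameters agree up to root
location and label swapping.
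\end{enumerate}
We say $(T,\bs)$ is \emph{identifiable from triples} if the same
conclusions hold whenever $\phi_{T'}(\bs')$ and $\phi_T(\bs)$ have the
same 3-taxon marginals.
\end{defn}

No condition is placed on $\bs'$. If $(T,\bs)$ is identifiable,
$\delta>0$, and $T$ has $v$ internal vertices, then the fiber of
$\phi_T$ through $\bs$ consists of exactly $(\kappa!)^v$ points.

A property holds for \emph{generic} $\bs\in S_T$ if it holds off the
zero set of a polynomial that does not vanish identically on $S_T$.
Since $S_T$ is convex, a product of such polynomials is another one.
Nondegeneracy is a generic property.

The next lemma shows that only the first condition of Definition
\ref{def:id} needs attention. It is a form of the theorems of Steel
\cite{S94} and Chang \cite{Chang}. We include the argument because
$\bs'$ is unrestricted.

\begin{lem}\label{lem:chang}
Suppose $\bs$ is nondegenerate, $\phi_T(\bs)$ and $\phi_{T'}(\bs')$
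have the same 3-taxon marginals, and $q'=q$. Then condition (2) of
Definition \ref{def:id} holds.
\end{lem}

\begin{pf}
The arrays $P_{GM}$ and $P'_{GM}$ have the same 3-taxon marginals.
Their 2-taxon marginals are therefore equal, and nonsingular. The root
and every edge of $T'$ lie on paths between leaves, so $\pr'$ is
positive and every $M'_e$ is nonsingular. After contracting edges we
may thus assume $\bs'$ is nondegenerate.

The quantity $-\log|\det M_{u\to v}\det M_{v\to u}|$ is additive along
paths and positive on internal edges. For two leaves it is determined
by their marginal. The four-point condition \cite{Bun} now gives
$T'=T$.

Let $v$ be an internal vertex, with state distribution $\pi_v$, and
choose leaves $x,y,z$ in three different components of
$T\smallsetminus v$. Their marginal is
$$\sum_j\pi_v(j)\,(M_{v\to x})_j\otimes(M_{v\to y})_j\otimes(M_{v\to z})_j.$$
By Kruskal's theorem \cite{Kruskal}, a decomposition into $\kappa$
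rank-one terms with three nonsingular factor matrices is unique up to
the order of the terms. As the rows sum to 1, a label swap at $v$
makes $\pi_v$ and these three matrices agree for $\bs$ and $\bs'$. Any
other leaf $w$ is separated by $v$ from $x$ or from $y$, say from $x$,
and the marginal $M_{v\to x}^{\mathsf T}\diag(\pi_v)M_{v\to w}$ then
determines $M_{v\to w}$. Do this at every internal vertex. For an
internal edge $u\to v$ and a leaf $w$ beyond $v$, we then recover
$M_{u\to v}=M_{u\to w}M_{v\to w}^{-1}$.\hfill\qed
\end{pf}

\section{Identifiability without Genericity}\label{sec:all}

If two parameter choices give the same distribution, their variable
parts satisfy
\begin{equation}\label{eq:diff}
X'=X+\diag(t),\qquad t=q-q'.
\end{equation}
We want to deduce $t=0$ from the rank bounds (\ref{eq:edge}) for $X'$.
We begin with an exact formula for the rank of a flattening of
$X+\diag(t)$. It is an instance of the block matrix rank identities of
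Marsaglia and Styan \cite{MS74}.

\begin{lem}\label{lem:rank}
Let $F$ be a flattening of a real array $X$, and $F'$ the same
flattening of $X+\diag(t)$. Put $\Sigma=\supp t$ and
\begin{align*}
Y&=\{y\in\R^\Sigma\mid \diag(y)\text{ is in the column space of }F\},\\
Z&=\{z\in\R^\Sigma\mid \diag(z)\text{ is in the row space of }F\}.
\end{align*}
Define a bilinear form on $Y\times Z$ by
$$K(y,z)=\sum_{i\in\Sigma}\frac{y_iz_i}{t_i}+\eta^{\mathsf T}F\xi,
\quad\text{where } F\xi=\diag(y),\ F^{\mathsf T}\eta=\diag(z).$$
Then
$$\rank F'=\rank F+|\Sigma|-\dim Y-\dim Z+\rank K.$$
\end{lem}

\begin{pf}
The value $\eta^{\mathsf T}F\xi$ depends only on $F\xi$ and
$F^{\mathsf T}\eta$, so $K$ is well defined. Write
$F'=F+L\Theta R^{\mathsf T}$, where $\Theta$ is the diagonal matrix
with entries $t_i$, $i\in\Sigma$, and $Ly=\diag(y)$, $Rz=\diag(z)$.
Let $r=\rank F$. Change bases so that
$F=\left(\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right)$, and
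split $L,R$ correspondingly into upper blocks $L_1,R_1$ and lower
blocks $L_2,R_2$. Then $Y=\ker L_2$, $Z=\ker R_2$, and
$K(y,z)=z^{\mathsf T}(\Theta^{-1}+R_1^{\mathsf T}L_1)y$. Taking Schur
complements in two ways gives
$$|\Sigma|+\rank F'
=\rank\begin{pmatrix}F&L\\R^{\mathsf T}&-\Theta^{-1}\end{pmatrix}
=r+\rank\begin{pmatrix}0&L_2\\R_2^{\mathsf T}&\ -\Theta^{-1}-R_1^{\mathsf T}L_1\end{pmatrix}.$$
In the last matrix, row and column operations using $L_2$ and
$R_2^{\mathsf T}$ clear all of the lower right block except its
restriction to $Y$ and $Z$. Its rank is therefore
$(|\Sigma|-\dim Y)+(|\Sigma|-\dim Z)+\rank K$.\hfill\qed
\end{pf}

So the rank can stay small only if the row and column spaces of $F$
contain many diagonal arrays. For a quartet, these spaces are spanned
by products such as $A_j\otimes C_k$, with $(j,k)$ in some set $E$.
The next lemma bounds the number of independent diagonal matrices in
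such a span.

\begin{lem}\label{lem:count}
Let $A,C$ be nonsingular Markov matrices with no entry equal to 1. For
$y\in\R^\kappa$ put $G(y)=A^{-\mathsf T}\diag(y)C^{-1}$, so that
$\diag(y)=\sum_{j,k}G(y)_{jk}\,A_j\otimes C_k$. Let
$E\subseteq[\kappa]^2$ contain all pairs $(j,j)$, with $|E|=\kappa+m$.
Let $\Sigma\subseteq[\kappa]$, and
$$Y=\{y\in\R^\Sigma\mid G(y)\text{ vanishes outside }E\}.$$
Then $2\dim Y\le|\Sigma|+m$. If equality holds, then:
\begin{enumerate}
\item Every $i\in\Sigma$ lies in the support of some $y\in Y$.
\item If $m=0$ and $\Sigma\ne\emptyset$, some $y\in Y$ has exactly two
non-zero entries.
\item If $m>0$, then $E$ is the union of the diagonal and some
disjoint squares $J\times J$ with $|J|=2$. For each such $J$ there is
a two-element set $I_J\subseteq\Sigma$ with
$$\spn\{A_j\mid j\in J\}=\spn\{C_j\mid j\in J\}=\R^{I_J}\subseteq Y.$$
\end{enumerate}
\end{lem}

\begin{pf}
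Let $E_j=\{k\mid(j,k)\in E\}$ and $\Lambda=\{j\mid E_j\ne\{j\}\}$, so
$|\Lambda|\le m$. For $j\notin\Lambda$, consider the linear functional
$g_j(y)=G(y)_{jj}$ on $Y$. Row $j$ of the equation
$G(y)C=A^{-\mathsf T}\diag(y)$ reads
$$g_j(y)\,C_{ji}=(A^{-1})_{ij}\,y_i\qquad(i\in[\kappa],\ y\in Y).$$
Thus if $g_j\ne0$, every $i\in\supp C_j$ belongs to $\Sigma$, and the
coordinate $y_i$ is a non-zero multiple of $g_j$ on $Y$.

Choose a basis $g_{j_1},\dots,g_{j_r}$ for the span of the $g_j$,
$j\notin\Lambda$. No two basis elements are proportional, so the sets
$\supp C_{j_1},\dots,\supp C_{j_r}$ are disjoint subsets of $\Sigma$.
Each has at least two elements. Let $I$ be the rest of $\Sigma$, so
that $|I|\le|\Sigma|-2r$.

Let $Y_0\subseteq Y$ be the common kernel of the $g_j$. Then
$\dim Y_0=\dim Y-r$ and $Y_0\subseteq\R^I$. For $y\in Y_0$ the
non-zero rows of $G(y)$ are indexed by elements of $\Lambda$, so
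$|\supp y|=\rank G(y)\le|\Lambda|$. A subspace of dimension $p$
contains a vector with at least $p$ non-zero entries, so
$\dim Y_0\le|\Lambda|$. Therefore
$$2\dim Y=2r+2\dim Y_0\le2r+|I|+|\Lambda|\le|\Sigma|+m.$$

Now suppose equality holds. Then $Y_0=\R^I$, $|I|=|\Lambda|=m$, each
$\supp C_{j_l}$ has exactly two elements, and $|E_j|=2$ for all
$j\in\Lambda$. Statement (1) follows, since either $\be_i\in Y_0$ or
$y_i$ is a non-zero multiple of some $g_{j_l}$. In the situation of
(2) we have $I=\emptyset$ and $r\ge1$. A vector on which $g_{j_1}$ is
1 and the other basis functionals vanish then has support
$\supp C_{j_1}$.

For (3), let $i\in I$, and let $\alpha_i,\gamma_i$ be the $i$th rows
of $A^{-1},C^{-1}$. Each has at least two non-zero entries, because
$\be_i$ is not a row of $A$ or of $C$. Since $\be_i\in Y$ and
$G(\be_i)=\alpha_i\otimes\gamma_i$, we have
$\supp\alpha_i\times\supp\gamma_i\subseteq E$. Hence
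$j\in E_j=\supp\gamma_i$ for every $j\in\supp\alpha_i$. It follows
that $\alpha_i$ and $\gamma_i$ have the same two-element support
$J(i)\subseteq\Lambda$, and that $E_j=J(i)$ for $j\in J(i)$. In
particular, any two of the sets $J(i)$ are equal or disjoint.

The $\alpha_i$ are independent, so at most two elements of $I$ give
the same set $J$. Since $|I|=|\Lambda|$, the sets $J(i)$ cover
$\Lambda$, and each arises from a set $I_J$ of exactly two elements of
$I$. For $i\in I_J$, the vector $\be_i=\alpha_iA=\gamma_iC$ lies in
both spans in (3), which completes the proof.\hfill\qed
\end{pf}

We can now show that no diagonal array makes a quartet resemble the
wrong tree.

\begin{prop}\label{prop:wrong}
Let $X$ arise from nondegenerate parameters on $T_{ab|cd}$ with all
four taxa noisy. Then for every $t\in\R^\kappa$,
$$\rank F_{ac|bd}(X+\diag(t))>\kappa,$$
and likewise for $ad|bc$.
\end{prop}

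\begin{pf}
Write $X$ as in (\ref{eq:quartet}), and let $E=\supp N$. As $N$ is
nonsingular, after a label swap $E$ contains the diagonal. Also
$|E|=\kappa+m$ with $m>0$. The flattening
$$F=F_{ac|bd}(X)=\sum_{(j,k)\in E}N_{jk}\,(A_j\otimes C_k)(B_j\otimes D_k)^{\mathsf T}$$
has rank $\kappa+m$. Its column and row spaces have bases
$A_j\otimes C_k$ and $B_j\otimes D_k$, $(j,k)\in E$. So the spaces $Y$
and $Z$ of Lemma \ref{lem:rank} are those of Lemma \ref{lem:count} for
the pairs $(A,C)$ and $(B,D)$. With
$H(z)=B^{-\mathsf T}\diag(z)D^{-1}$, we have
$$K(y,z)=\sum_{i\in\Sigma}\frac{y_iz_i}{t_i}
+\sum_{(j,k)\in E}\frac{G(y)_{jk}H(z)_{jk}}{N_{jk}}.$$

Suppose the rank in the statement is at most $\kappa$. By Lemma
\ref{lem:rank},
$$\dim Y+\dim Z\ge|\Sigma|+m+\rank K.$$
Hence $K=0$, and equality holds in Lemma \ref{lem:count} for both $Y$
and $Z$. Fix one of the squares $J\times J$ of $E$, and let $I_J$ and
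$I'_J$ be the associated sets for $(A,C)$ and $(B,D)$.

We claim $I_J=I'_J$. If not, take $i\in I_J\smallsetminus I'_J$, and
$z\in Z$ with $z_i\ne0$. Since $\R^{I'_J}\subseteq Z$, we may assume
$z$ vanishes on $I'_J$. For $k\in J$, compare the $k$th columns in
$B^{\mathsf T}H(z)=\diag(z)D^{-1}$. The left one is
$\sum_{j\in J}H(z)_{jk}B_j\in\R^{I'_J}$, while the right one vanishes
on $I'_J$. Both are therefore zero, so $H(z)$ vanishes on $J\times J$.
But $G(\be_i)$ vanishes outside $J\times J$. Thus
$K(\be_i,z)=z_i/t_i\ne0$, a contradiction.

Renaming states, we may now take $J=I_J=I'_J=\{1,2\}$. Then
\begin{equation}\label{eq:sign}
0=K(\be_1,\be_2)=\sum_{j,k=1}^2
\frac{(A^{-1})_{1j}(B^{-1})_{2j}\,(C^{-1})_{1k}(D^{-1})_{2k}}{N_{jk}}.
\end{equation}
The first two rows of $A$ are supported on $\{1,2\}$ and have no entry
1. So the upper left $2\times2$ block of $A$ is positive, and its
inverse is the corresponding block of $A^{-1}$. Thus for $i,j\le2$ the
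entry $(A^{-1})_{ij}$ is non-zero, with sign $(-1)^{i+j}\epsilon_A$,
where $\epsilon_A$ is the sign of the determinant of the block. The
same holds for $B,C,D$. All four terms of (\ref{eq:sign}) are
therefore non-zero with sign
$\epsilon_A\epsilon_B\epsilon_C\epsilon_D$, which is impossible.

Interchanging $c$ and $d$ gives the statement for $ad|bc$.\hfill\qed
\end{pf}

For the correct split there is an exceptional case. Call a pair
$(A,B)$ of nonsingular Markov matrices \emph{balanced} if
$A^{\mathsf T}\diag(g)B$ is diagonal for some vector $g$ with exactly
two non-zero entries. Comparing column and row spaces shows that two
rows of $A$, and the same two rows of $B$, are then supported on two
states. So if $\kappa\ge3$, both matrices of a balanced pair have zero
entries. If $\kappa=2$ and the matrices are positive, the two
off-diagonal entries give two linear equations for $g$. Their
determinant vanishes, and the pair is balanced, exactly when
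$$\rho(A)=\rho(B),\qquad\text{where }
\rho(M)=\frac{M_{11}M_{22}}{M_{12}M_{21}}.$$

\begin{prop}\label{prop:right}
Let $X$ arise from nondegenerate parameters on $T_{ab|cd}$ or the
4-taxon star, with all four taxa noisy. If $t\ne0$ and
$\rank F_{ab|cd}(X+\diag(t))\le\kappa$, then $(A,B)$ and $(C,D)$ are
both balanced.
\end{prop}

\begin{pf}
By (\ref{eq:quartet}), $F_{ab|cd}(X)$ has rank $\kappa$, and its
column and row spaces have bases $A_j\otimes B_j$ and
$C_k\otimes D_k$. Lemma \ref{lem:rank} gives
$\dim Y+\dim Z\ge|\Sigma|$. So equality holds in Lemma
\ref{lem:count}, with $m=0$, for both $(A,B)$ and $(C,D)$. By part (2)
of that lemma, some $A^{\mathsf T}\diag(g)B$ is diagonal of rank 2,
and then $g$ has exactly two non-zero entries. The same applies to
$(C,D)$.\hfill\qed
\end{pf}

A fifth taxon removes this exception, because of the following
observation.

\begin{lem}\label{lem:nodiag}
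Let $X$ arise from nondegenerate parameters. Let $u,v$ be neighboring
taxa, at least one of them noisy, with pendant matrices $A,B$, and put
$U_{uv}=\spn\{A_j\otimes B_j\mid j\in[\kappa]\}$. Then:
\begin{enumerate}
\item No $\be_i\otimes\be_i$ lies in $U_{uv}$.
\item If $u,v\in\Gamma'$ and $|\Gamma'|\ge3$, the row space of
$F_{\Gamma|\Gamma'}(X)$ contains no non-zero diagonal array.
\end{enumerate}
\end{lem}

\begin{pf}
If $\be_i\otimes\be_i=A^{\mathsf T}\diag(g)B$, then comparing ranks
shows that $g$ has a single non-zero entry $g_j$. Then
$A_j=B_j=\be_i$, and neither taxon is noisy. This proves (1).

Fixing the states of all taxa other than $u,v$ in $X$ leaves a matrix
in $U_{uv}$. By linearity the same is true of any array in the row
space. If that array is $\diag(z)$, fixing all taxa of
$\Gamma'\smallsetminus\{u,v\}$ in state $i$ leaves
$z_i\,\be_i\otimes\be_i$. So $z_i=0$ by (1).\hfill\qed
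\end{pf}

These pieces combine to give our first main theorem.

\begin{thm}\label{thm:main}
Let $\kappa\ge2$, and let $\bs$ be a nondegenerate GM+I parameter
choice on an $n$-taxon tree $T$, not necessarily binary. Suppose at
least four taxa are noisy.
\begin{enumerate}
\item If $n\ge5$, then $(T,\bs)$ is identifiable.
\item If $n=4$, then $(T,\bs)$ is identifiable, except possibly when
the taxa form two pairs of neighbors, each with balanced pendant
matrices. In particular, it is identifiable if $\kappa\ge3$ and some
pendant matrix is positive.
\item If $n=4$ and $T$ is binary, then $\phi_T(\bs)$ arises on no
other tree.
\end{enumerate}
\end{thm}

\begin{pf}
Suppose $\phi_{T'}(\bs')=\phi_T(\bs)$, so that (\ref{eq:diff}) holds.
By Lemma \ref{lem:chang}, identifiability will follow from $t=0$.

Let $n=4$. Take any binary refinement of $T'$, and name the taxa so
that it is $T_{ab|cd}$. Then $\rank F_{ab|cd}(X')\le\kappa$, so by
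Proposition \ref{prop:wrong}, $T$ is $T_{ab|cd}$ or the star. If $T$
is binary, every binary refinement of $T'$ thus equals $T$, which
gives (3). Proposition \ref{prop:right} gives (2).

Let $n\ge5$. Marginalizing does not change $t$, so we may assume that
there are just four noisy taxa and one further taxon $x$, noisy or
not. A binary refinement of $T'$ has two disjoint pairs of neighbors.
One pair omits $x$; call it $\{a,b\}$, and call the remaining taxa
$c,d$. Then
\begin{equation}\label{eq:five}
\rank F_{ab|cdx}(X+\diag(t))\le\kappa.
\end{equation}
Summing over the state of $x$ adds columns together, and so preserves
this bound. By Proposition \ref{prop:wrong}, $T$ induces either
$T_{ab|cd}$ or the star on $a,b,c,d$.

In that induced tree $c$ and $d$ are neighbors. They are also
neighbors in $T$, unless $x$ is attached along the pendant edge of one
of them, in which case $x$ is a neighbor of that taxon. Either way
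$\{c,d,x\}$ contains two neighbors, at least one of them noisy. Apply
Lemma \ref{lem:rank} to $F=F_{ab|cdx}(X)$. Lemma \ref{lem:nodiag}(2)
gives $Z=0$, so (\ref{eq:five}) becomes
$$\rank F+|\Sigma|-\dim Y\le\kappa.$$
The column space of $F$ contains that of the $ab|cd$ flattening of the
marginal of $X$. The latter is the $\kappa$-dimensional space $U_{ab}$
of the induced 4-taxon tree. Hence the column space of $F$ equals
$U_{ab}$, and $Y=\R^\Sigma$. So $\be_i\otimes\be_i\in U_{ab}$ for all
$i\in\Sigma$, and Lemma \ref{lem:nodiag}(1) forces
$\Sigma=\emptyset$.\hfill\qed
\end{pf}

Since the hypotheses are explicit, they can be checked on submodels.
With a common rate matrix, reversible or not, we get an exact
criterion.

\begin{cor}\label{cor:rate}
Let $n\ge5$, $\delta<1$, and $\pr$ be positive. Suppose
$M_e=\exp(\ell_eQ)$ for a rate matrix $Q$ and edge lengths $\ell_e>0$.
Then $(T,\bs)$ is identifiable in the GM+I model if, and only if, $Q$
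has no absorbing state.
\end{cor}

\begin{pf}
The matrix $\exp(\ell Q)$ is nonsingular. It is positive on the
diagonal and wherever $Q$ is positive. So if $Q$ has no zero row, no
$M_e$ has an entry 1, and Theorem \ref{thm:main} applies. If row $i$
of $Q$ is zero, a variable site with root state $i$ shows $i$ at every
leaf. Part of the mass $(1-\delta)\pr(i)$ can then be moved to $q_i$
without changing $P$.\hfill\qed
\end{pf}

We close this section by showing that the numbers in Theorem
\ref{thm:main} cannot be lowered.

\begin{prop}\label{prop:sharp} (Failures of identifiability)
\begin{enumerate}
\item For $n=3$ and every $\kappa\ge2$, some positive parameter choice
is not identifiable.
\item For $\kappa=2$, a positive parameter choice on $T_{ab|cd}$ with
$q_1,q_2>0$ fails to be identifiable if, and only if,
$\rho(A)=\rho(B)$ and $\rho(C)=\rho(D)$.
\item For every $\kappa\ge2$, there is a nondegenerate parameter
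choice on four taxa, all noisy, that is not identifiable. For every
$\kappa\ge2$ and $n\ge5$, there is a nondegenerate parameter choice
with exactly three noisy taxa that is not identifiable.
\end{enumerate}
\end{prop}

\begin{pf}
(1) Let $\one=(1,\dots,1)$ and
$X(\tau)=\tau^{-1}\sum_{j}(\be_j+\tau\one)^{\otimes3}$. For $\tau>0$,
and also for $\tau<-1$, this is a positive multiple of a GM
distribution with uniform root distribution and positive nonsingular
matrices. With $p(\tau)=3\tau+\kappa\tau^2$, its entries are
$$p(\tau),\qquad 1+p(\tau),\qquad \tau^{-1}+3+p(\tau)$$
at patterns with three, two and one distinct states, respectively. For
$\tau'=-1-3/\kappa$ we have $p(\tau')=p(1)$, so
$$X(1)=X(\tau')+(1-1/\tau')\diag(\one).$$
After normalization, the left side has $\delta=0$ and the right side
has $\delta>0$.

(2) The condition is necessary by Theorem \ref{thm:main}(2). Suppose
it holds, and apply Lemma \ref{lem:rank} to $F_{ab|cd}(X)$ with
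$\Sigma=\{1,2\}$. Both pairs are balanced, so by Lemma
\ref{lem:nodiag}(1) the spaces $Y$ and $Z$ are lines, spanned by
vectors $y,z$ with no zero entries. Thus $F_{ab|cd}(X+\diag(t))$ has
rank 2 whenever
$$y_1z_1/t_1+y_2z_2/t_2+\lambda=0,$$
for a constant $\lambda$. Each small $t_1\ne0$ gives a solution, and
$t_2\to0$ as $t_1\to0$.

For these $t$, the column space of the flattening tends to $U_{ab}$.
On this plane of $2\times2$ matrices, the determinant is a quadratic
form with two distinct real zero lines, spanned by the positive
matrices $A_j\otimes B_j$. A nearby plane is therefore spanned by
matrices $A'_j\otimes B'_j$, with $A',B'$ Markov matrices close to
$A,B$. The same applies to the row space. So $X+\diag(t)$ has the form
(\ref{eq:quartet}) with $N'$ close to $N$, hence positive. Together
with $q'=q-t$, this gives parameters with the same distribution and
$q'\ne q$.

(3) Let $v(\tau)=\be_1+\tau\be_2$. On every edge of the 4-taxon star,
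place the Markov matrix whose first two rows are proportional to
$v(\tau_1)$ and $v(\tau_2)$, where $0<\tau_1<\tau_2$, and whose $j$th
row is $(\be_1+\be_j)/2$ for $j\ge3$. Take $\delta<1$, with $\pr$ and
$q$ positive. Root states 1 and 2 contribute
$w_1v(\tau_1)^{\otimes4}+w_2v(\tau_2)^{\otimes4}$ to $X$, for some
$w_1,w_2>0$. At non-constant patterns this array depends only on the
three numbers $w_1\tau_1^r+w_2\tau_2^r$, $r=1,2,3$.

A continuous map from an open subset of $\R^4$ to $\R^3$ is not
injective. So there are two distinct values of
$(w_1,w_2,\tau_1,\tau_2)$, both as close to the original as we like,
for which these three numbers agree. Keep the contributions of the
other root states fixed, and adjust $q$ in each case so that the total
mass is 1 and the constant patterns agree. The two parameter choices
have the same distribution. They are not related by label swapping,
since $\tau_1<\tau_2$ in both.

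For $n\ge5$, replace one leaf by an internal vertex joined to $n-3$
new leaves by identity matrices.\hfill\qed
\end{pf}

\begin{rem}
The exceptional set in (2) has codimension 2, but it contains every
point with $A=B$ and $C=D$. These equalities hold for a homogeneous
process with a molecular clock on the rooted tree $((a,b),(c,d))$.
Thus the genericity assumption of \cite{AR08} does exclude natural
parameter values, and cannot simply be dropped.
\end{rem}

\section{Generic Identifiability from Three Sequences}\label{sec:triples}

On three taxa the bounds (\ref{eq:edge}) are vacuous, so we need other
invariants. Let $\kappa\ge3$. For a $\kappa\times\kappa\times\kappa$
array $P$, let $P_i=P(\cdot,\cdot,i)$ denote its matrix slices. For
distinct $i,j,k\in[\kappa]$, define
\begin{align*}
f_{ijk}(P)&=\big(P_i\adj(P_k)P_j-P_j\adj(P_k)P_i\big)_{kk},\\
h_{ijk}(P)&=\big(P_i\adj_k(P_k)P_j-P_j\adj_k(P_k)P_i\big)_{kk}.
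\end{align*}
Here $\adj$ is the adjugate, and $\adj_k(M)$ is formed by deleting row
and column $k$ of $M$, taking the adjugate, and inserting a zero row
and column in position $k$. The $f_{ijk}$ are among the GM invariants
of \cite{Strassen,AR03}. We use the $(k,k)$ entry because it involves
only one constant pattern, and does so linearly.

\begin{prop}\label{prop:three} (Invariable site parameters from three taxa)
Let $\kappa\ge3$. For any GM+I parameters on the 3-taxon tree,
$$f_{ijk}(P)=\delta\,\pI(k)\,h_{ijk}(P).$$
For generic parameters $h_{ijk}(P)\ne0$, so that
$\delta\,\pI(k)=f_{ijk}(P)/h_{ijk}(P)$.
\end{prop}

\begin{pf}
The slices of the variable part are $X_i=A^{\mathsf T}\Omega_iB$,
where $A,B$ are the first two pendant matrices and the $\Omega_i$ are
diagonal. Hence
$$X_i\adj(X_k)X_j=\det(A)\det(B)\,A^{\mathsf T}\Omega_i\adj(\Omega_k)\Omega_jB$$
is symmetric in $i$ and $j$, and $f_{ijk}(X)=0$.

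Adding $\diag(q)$ changes only the $(i,i)$ entry of the $i$th slice.
The polynomials $f_{ijk}$ and $h_{ijk}$ involve $P_i$ and $P_j$ only
through their $k$th rows and columns, which are unchanged. Moreover
$\adj_k(P_k)=\adj_k(X_k)$, and expanding cofactors gives
$\adj(P_k)=\adj(X_k)+q_k\adj_k(X_k)$. Thus $h_{ijk}(P)=h_{ijk}(X)$ and
$f_{ijk}(P)=q_kh_{ijk}(X)$.

It remains to find one distribution in the model with $h_{ijk}\ne0$.
By symmetry take $(i,j,k)=(1,2,3)$, and let
$$X=(\be_1+\be_3)\otimes\be_1\otimes(\be_1+\be_3)
+\be_1\otimes\be_3\otimes\be_2
+\sum_{l\ne1,3}\be_l\otimes\be_l\otimes\be_3.$$
This is a sum of $\kappa$ nonnegative rank-one arrays, and so is a
multiple of a GM distribution. Deleting row and column 3 from $X_3$
leaves the identity matrix. Row 3 of $X_1$ and column 3 of $X_2$ both
equal $\be_1$, while row 3 of $X_2$ is zero. So $h_{123}(X)=1$. As
$h_{123}$ is homogeneous, this suffices.\hfill\qed
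\end{pf}

For $\kappa=2$ a single triple cannot be enough, since the model has 9
parameters and its distributions lie in a simplex of dimension 7.
However, the four triples within a quartet are enough.

\begin{prop}\label{prop:two}
Let $\kappa=2$, let $T$ be any 4-taxon tree, and let $\bs\in S_T$ be
generic. If parameters $\bs'$ on any tree give the same 3-taxon
marginals as $\bs$, then $q'=q$.
\end{prop}

\begin{pf}
An array all of whose 3-taxon marginals vanish is a multiple of
$\sigma^{\otimes4}$, where $\sigma=(1,-1)$. So
$$X'=X+t_1\be_1^{\otimes4}+t_2\be_2^{\otimes4}+t_3\sigma^{\otimes4},$$
with $(t_1,t_2)=q-q'$. Order the patterns on two taxa as
$11,12,21,22$, and take the basis
$$\omega_0=(0,1,-1,0),\quad \omega_1=(1,1,0,0),\quad
\omega_2=(0,0,1,1),\quad \omega_3=(0,1,0,0).$$
For any of the three $4\times4$ flattenings $F$ of $X$, put
$$W_{ij}=\omega_i^{\mathsf T}F\omega_j\quad(0\le i,j\le3),\qquad
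V_{ij}=W_{00}W_{ij}-W_{i0}W_{0j}\quad(1\le i,j\le3).$$
If $W_{00}\ne0$, then $\rank F=1+\rank V$. Passing from $X$ to $X'$
adds $\diag(0,t_1,t_2,t_3)$ to $W$, and so replaces $V$ by
$V'=V+W_{00}\diag(t_1,t_2,t_3)$. Note that a $3\times3$ matrix of rank
at most 1 satisfies
\begin{equation}\label{eq:rankone}
V_{12}V_{23}V_{31}=V_{13}V_{32}V_{21},\qquad
V_{ii}V_{kj}=V_{ij}V_{ki}\quad(i,j,k\text{ distinct}).
\end{equation}
(Recovering a diagonal from the second equation is a classical device
in factor analysis.)

We claim that for generic $\bs$ the following hold. All three
flattenings have $W_{00}\ne0$. For a split into two pairs of neighbors
of $T$, the off-diagonal entries of $V$ are non-zero. For any other
split, the first equation of (\ref{eq:rankone}) fails. Each condition
is the non-vanishing of a homogeneous polynomial in $X$, so up to
permuting taxa two examples suffice.

The array $\be_1\otimes\be_2\otimes\be_1\otimes\be_2+\one^{\otimes4}$
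is a multiple of a GM distribution on the star, and hence on every
4-taxon tree. For $ab|cd$ it has $W_{00}=1$ and
$V=(2,2,1)\otimes(2,2,1)$.

Next let $X(i,j,k,l)=M_{ij}M_{kl}$ with
$M=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. This is
a multiple of a GM distribution on $T_{ab|cd}$ whose internal matrix
has equal rows. For $ac|bd$ we find
$$F=\begin{pmatrix}1&1&1&1\\0&1&0&1\\0&0&1&1\\0&0&0&1\end{pmatrix},\quad
W=\begin{pmatrix}2&1&-1&1\\1&3&3&2\\-1&0&3&0\\1&1&1&1\end{pmatrix},\quad
V=\begin{pmatrix}5&7&3\\1&5&1\\1&3&1\end{pmatrix}.$$
Here $V_{12}V_{23}V_{31}=7$ and $V_{13}V_{32}V_{21}=9$. This proves
the claim.

Now by (\ref{eq:edge}), some split has $\rank V'\le1$. Since $V$ and
$V'$ agree off the diagonal, the claim shows that this split consists
of two pairs of neighbors of $T$. So $\rank V\le1$ as well, and the
off-diagonal entries are non-zero. The second equation of
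(\ref{eq:rankone}) then gives $V'=V$, so $t_1=t_2=0$.\hfill\qed
\end{pf}

Our second main theorem follows.

\begin{thm}\label{thm:triples}
Suppose $\kappa\ge3$ and $n\ge3$, or $\kappa=2$ and $n\ge4$. For every
$n$-taxon tree $T$ and generic $\bs\in S_T$, the pair $(T,\bs)$ is
identifiable from triples.
\end{thm}

\begin{pf}
Choose three taxa if $\kappa\ge3$, and four if $\kappa=2$. The generic
conditions in Propositions \ref{prop:three} and \ref{prop:two} say
that certain polynomials in the marginal of $X$ on these taxa are
non-zero. Every GM distribution on the induced tree is the marginal of
one on $T$, as one sees by using identity matrices on the extra edges.
So these conditions hold for generic $\bs\in S_T$, as does
nondegeneracy. The two propositions give $q'=q$ for any parameters
with the same 3-taxon marginals, and Lemma \ref{lem:chang} completes
the proof.\hfill\qed
\end{pf}

\begin{cor}\label{cor:thresholds}
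Consider the $\kappa$-state GM+I model on trees with $n\ge3$ taxa.
\begin{enumerate}
\item Generic parameters are identifiable if, and only if,
$(\kappa,n)\ne(2,3)$.
\item All positive parameters are identifiable if, and only if, either
$n\ge5$, or $n=4$ and $\kappa\ge3$.
\end{enumerate}
\end{cor}

\begin{pf}
Part (1) follows from Theorem \ref{thm:triples} and the dimension
count before Proposition \ref{prop:two}. Part (2) follows from Theorem
\ref{thm:main} and Proposition \ref{prop:sharp}(1),(2).\hfill\qed
\end{pf}

\section{Estimating the Invariable Class}\label{sec:est}

Steel, Huson and Lockhart \cite{SHL00} estimated the proportion of
invariable sites for group-based models without fitting a full model.
The determinantal formulas of \cite{AR08} suggest doing the same for
GM+I. However, there are many such formulas to choose from, and their
denominators are guaranteed to be non-zero only generically. With five
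or more taxa, our arguments give one formula whose denominator does
not vanish.

Let $a,b$ be neighbors, and flatten $P$ along the split separating
them from the other taxa. Let $p_i$ be the column indexed by the
constant pattern $i\cdots i$, and $F^\circ$ the matrix of the
remaining columns. Let $\Pi$ be the orthogonal projection whose kernel
is the column space of $F^\circ$.

\begin{prop}\label{prop:formula}
If $n\ge5$, the parameters are nondegenerate, and all taxa are noisy,
then for each $i\in[\kappa]$,
$$\delta\,\pI(i)=
\frac{\langle\Pi p_i,\ \be_i\otimes\be_i\rangle}{\|\Pi(\be_i\otimes\be_i)\|^2},$$
and the denominator is positive.
\end{prop}

\begin{pf}
Let $F$ be the corresponding flattening of $X$. Its columns lie in
$U_{ab}$. They span this space, since the marginal of $a$ with any
other taxon is nonsingular. The taxa other than $a,b$ include a pair
of neighbors, so by Lemma \ref{lem:nodiag}(2), deleting the columns of
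$F$ indexed by constant patterns does not lower its rank. What remains
is $F^\circ$, so $\ker\Pi=U_{ab}$. Now
$p_i-q_i\,\be_i\otimes\be_i\in U_{ab}$, while
$\be_i\otimes\be_i\notin U_{ab}$ by Lemma \ref{lem:nodiag}(1).
Applying $\Pi$ gives the formula.\hfill\qed
\end{pf}

For an empirical distribution from $\ell$ independent sites, take the
kernel of $\Pi$ to be spanned by the $\kappa$ leading left singular
vectors of $F^\circ$. At the true distribution $F^\circ$ has rank
exactly $\kappa$, so the resulting estimator is a smooth function of
the pattern frequencies near $P$. By the central limit theorem its
error is of order $\ell^{-1/2}$ in probability, at every parameter
choice covered by Proposition \ref{prop:formula}. The only knowledge
of the tree it requires is one pair of neighbors. We make no claim
about its efficiency relative to maximum likelihood.

Our results do not classify the identifiable points when fewer than
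four taxa are noisy. In particular, on three taxa with $\kappa\ge3$
the non-identifiable positive parameters form a non-empty set on which
all the $h_{ijk}$ vanish, and we do not know an exact description of
it.

\end{document}
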